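# Model and Moment Selection in Skewed *t* Factor Copulas with an Unknown Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duan, Manner & Wied (2019) showed that a penalized $J$ statistic consistently selects a factor copula model and its valid moments. They assume that the parameters are globally identified and that no other valid candidate has as many over-identifying restrictions. This paper proves consistency without these two assumptions for skewed $t$ factor copulas with nonnegative loadings and common, finite degrees of freedom. The number of factors and the loading pattern are unknown. The moments are $d$-variate joint quantile probabilities at finitely many levels, chosen outside a Lebesgue null set. We require bounded parameters, root-$T$ consistent sample moments, at least two variables per factor and at least one factor per variable. The valid moments must outnumber the invalid ones by more than twice the size of the model. Selection is then consistent if there are fewer than $2^d$ factors, or if each variable loads on fewer than $2^{d-1}$ factors. Neither bound can be raised: pairwise measures can count up to three factors and can fail with four. In the correctly specified one-factor equi-dependence model, normal tails included, almost any seven quantile dependence measures suffice.

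**Keywords** Model Selection; Moment Selection; Factor Copula Model; Number of Factors; Identification

**JEL Classification** C14; C38; C52

## 1 Introduction

The risk of a portfolio depends on how many common shocks drive its assets and on which assets each shock reaches. The factor copulas of Oh & Patton (2017) describe such shocks while leaving the marginal distributions free. Their likelihood is not available in closed form, so they are usually fitted by matching simulated dependence measures to empirical ones (Oh & Patton 2013, Mayer & Wied 2023).

Duan, Manner & Wied (2019), henceforth DMW, adapted the selection criterion of Andrews & Lu (2001) to this setting. Their Proposition 1 states that the criterion finds the true model and the valid moments with probability tending to one. It rests on two assumptions that are left unverified. Their Assumption 2(i) says that the moments identify the parameters globally. Their Assumption 6 says that the true pair of model and moments is the only valid pair with the largest number of over-identifying restrictions. DMW work with one factor and equal loadings, and name block models and the number of factors as directions for further work.

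The main contribution of this paper is a consistency result in which the uniqueness condition is proved and parameter identification is not needed. We consider skewed $t$ factor copulas with nonnegative loadings and common degrees of freedom, and moments that involve $d$ variables at a time. Suppose that the true model has fat tails, that its factors are shared by at least two variables, and that each variable loads on some factor. For almost every choice of quantile levels, the criterion then recovers the number of factors, the zero pattern of the loadings and the set of skewed factors, provided that there are fewer than $2^d$ factors and enough valid moments. It also recovers the valid moments, none of which has to be known in advance. The number of factors is unrestricted if each variable loads on fewer than $2^{d-1}$ of them.

Both bounds are sharp. With pairwise measures, DMW's Assumption 6 can fail already for a market factor and three industry factors. The criterion then selects a model that does not contain the true copula. For the four equi-dependence models in DMW's simulations, we prove consistency with ordinary quantile dependence measures at almost all levels.

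Section 2 introduces the models and Section 3 the moments. Section 4 reviews related work and states the results. Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

## 2 Factor Copula Models

Let $\nu\in(2,\infty]$, and let $f_\nu$ be the Student $t$ density with unit variance, which is the normal density if $\nu=\infty$. Take $\xi\sim f_\nu$ and $\lambda\in(-1,1)$. Consider the variable that equals $(1+\lambda)|\xi|$ with probability $(1+\lambda)/2$ and $-(1-\lambda)|\xi|$ otherwise, and let $\varsigma$ be its standard deviation. Standardizing it gives the skewed $t(\nu,\lambda)$ distribution of Hansen (1994).

The latent vector is

$$
X=\sum_{k=1}^K\beta_kZ_k+\epsilon\in\mathbb R^N,\qquad Z_k\sim\text{skewed }t(\nu,\lambda_k),\qquad \epsilon_i\sim f_\nu, \tag{1}
$$

where all $Z_k$ and $\epsilon_i$ are independent and $\beta_k\in[0,\infty)^N$. Variable $i$ *loads* on factor $k$ if $\beta_{ik}>0$. The researcher fixes a partition of the variables into blocks, within which the loadings are equal. Blocks of size one leave the loadings unrestricted, and a single block gives equi-dependence.

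The parameter $\theta$ collects the block loadings, $\lambda_1,\dots,\lambda_K$ and $\nu^{-1}$. We write $G_i$ for the distribution function of $X_i$, $C(\theta)$ for the copula of $X$, and $C_I(\cdot\,;\theta)$ for its margin on an index set $I$.

A *model* $b$ specifies $K$ and declares each entry of $\theta$ either free or zero. Its parameter space $\Theta_b$ is given by fixed bounds

$$
0\le\beta_{ik}\le\bar\beta,\qquad |\lambda_k|\le\bar\lambda<1,\qquad 0\le\nu^{-1}\le\bar\tau<1/2 .
$$

Its size is

$$
|b|=K+\text{number of free parameters}.
$$

When all candidates have one factor, this differs from DMW's count by a constant. Given $\theta$, delete the factors with $\beta_k=0$ and let $b(\theta)$ be the model whose free entries are the nonzero entries of $\theta$. Put $|\theta|=|b(\theta)|$. We do not distinguish models or parameters that differ only in the labels of the factors.

## 3 Estimation

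### 3.1 Dependence Measures

Fix an order $d\in\{2,\dots,N\}$ and levels $u_1,\dots,u_r\in(0,1)^d$. The $j$-th moment is the vector

$$
m_j(\theta)=\big(C_I(u_j;\theta)\big)_{|I|=d}. \tag{2}
$$

For $d=2$ and $u_j=(q,q)$, its entries are known affine functions of the quantile dependence measures at $q$. A selection vector $c\in\{0,1\}^r$ picks $|c|$ of these moments, and a superscript $c$ denotes the selected subvector.

### 3.2 Simulated Method of Moments

As in DMW, the observations are $Y_t=\mu_t(\phi)+\sigma_t(\phi)\eta_t$, $t=1,\dots,T$, where the innovations $\eta_t$ are i.i.d. with continuous margins. Their copula need not be a factor copula. Let $m_{0,j}$ denote (2) for this copula, and $\hat m_{T,j}$ its counterpart for the empirical copula of the residuals.

The simulated moments $\tilde m_{S,j}(\theta)$ come from the empirical copula of $S$ draws of (1). The draws are obtained by applying quantile functions to i.i.d. uniform variables that are held fixed as $\theta$ varies. With $n=\min(T,S)$ and $g_{T,S}=\hat m_T-\tilde m_S$, set

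$$
J(b,c)=n\min_{\theta\in\Theta_b}g^c_{T,S}(\theta)'\,\hat{\boldsymbol W}_T^c\,g^c_{T,S}(\theta), \tag{3}
$$

and let $\hat\theta_{b,c}$ be a minimizer. All limits are taken as $T,S\to\infty$, with $N$, $d$ and $r$ fixed.

**Assumption 1** *$\hat m_T-m_0=O_p(T^{-1/2})$, and each $\hat{\boldsymbol W}^c_T$ converges in probability to a positive definite matrix.*

The rate always holds if the innovations are observed; see (6) below. Rémillard (2017) gives conditions under which it holds for residuals. Some rate is also implicit in DMW's proof, whose last step needs $J$ to be negligible relative to the penalty.

## 4 Model and Moment Selection

### 4.1 Existing Approaches

The criterion goes back to Andrews (1999) and Andrews & Lu (2001), who impose uniqueness of the best valid specification as an assumption. Bai & Mones (2026) establish such uniqueness for generic parameter values in panel models with ARMA dynamics and interactive effects. Nguyen & Hirose (2026) prove consistency of the BIC for Gaussian factor analysis. Both papers work with covariance matrices of the observed variables.

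For factor copulas, Oh & Patton (2017) use a scree plot to choose the number of factors in large cross-sections. The closest identification result that we know is by Boulin & Bücher (2025). They recover the number of heavy-tailed factors from pairwise tail correlations, provided that each factor has a variable that loads on it alone. We need no such variables, and $K$ may exceed $N$. In return we use the parametric form (1).

Chen, Hansen & Tong (2026) identify linear combinations of skewed $t$ vectors from their joint distribution. A copula reveals the latent vector only up to increasing transformations of its coordinates. Removing such transformations is the subject of post-nonlinear mixture analysis; see Taleb & Jutten (1999), Achard & Jutten (2005) and Lyu & Fu (2022). Those papers have at most as many sources as observed variables, whereas (1) has $N+K$ sources.

Three ideas in our proofs are borrowed. The dimension count in Lemma 2 follows Sontag (2002). Lemma 6 is a version of the bound of Frankl & Pach (1983) for null designs. Assumption 5 is modeled on the majority rule for invalid instruments of Kang et al. (2016).

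### 4.2 Consistency of the Selection Procedure

Let $\mathcal P$ be a set of pairs $(b,c)$ with $|c|>|b|$. It may contain all such pairs, of which there are finitely many. Following DMW, $(\hat b,\hat c)$ minimizes

$$
MSC(b,c)=J(b,c)-(|c|-|b|)\,\kappa_{T,S} \tag{4}
$$

over $\mathcal P$, and $\hat\theta=\hat\theta_{\hat b,\hat c}$. Let $\mathcal{MP}_1$ consist of the pairs in $\mathcal P$ for which $m^c(\theta)=m_0^c$ has a solution in $\Theta_b$. Let $\mathcal{MP}_2$ consist of those pairs in $\mathcal{MP}_1$ that maximize $|c|-|b|$.

**Assumption 2** *$\kappa_{T,S}\to\infty$ and $\kappa_{T,S}=o(n)$.*

This covers the BIC and Hannan–Quinn penalties. The remaining assumptions concern a parameter $\theta_0$ within the bounds of Section 2. It has $K_0\ge1$ factors and model $b^0=b(\theta_0)$. Let $c^0$ select the *valid* moments, those with $m_{0,j}=m_j(\theta_0)$, and let $r_1=r-|c^0|$ be the number of invalid ones.

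**Assumption 3** *$\nu_0<\infty$, at least two variables load on each factor, and each variable loads on at least one factor.*

**Assumption 4** *Either (i) $K_0<2^d$, or (ii) each variable loads on fewer than $2^{d-1}$ factors.*

**Assumption 5** *$2(r_1+|b^0|)<r$.*

If the innovations have copula $C(\theta_0)$, then $r_1=0$. Otherwise the invalid moments may take any values. Assumptions 3 and 4 restrict only the true parameter, so the competing models may have normal tails or many more factors.

**Proposition 1** *There is a Lebesgue null set $\mathcal N\subset((0,1)^d)^r$, depending only on $N$, $d$, $r$ and the blocks, with the following property. Suppose that $(u_1,\dots,u_r)\notin\mathcal N$, that Assumptions 1 to 5 hold, and that $(b^0,c^0)\in\mathcal P$.*

*(a) Then $\mathcal{MP}_2=\{(b^0,c^0)\}$, and $P\big((\hat b,\hat c)=(b^0,c^0)\big)\to1$.*

*(b) If, in addition, no variable loads on more than $2^d-2$ factors, then $\hat\theta\to_p\theta_0$.*

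The first claim in (a) is DMW's Assumption 6. The null set does not depend on $\theta_0$, so there are no exceptional parameter values. Levels drawn from any density avoid it with probability one, even if the density is concentrated in the lower tail. Section 5 shows that (a) can apply when the parameters are not identified.

The next result shows that Assumption 4 cannot be relaxed by raising either bound.

**Proposition 2** *Let $d\ge2$ and $K_0\ge2^d$, and take $d+1$ blocks of two variables. There is a parameter $\theta_0$ with $K_0$ factors that satisfies Assumption 3 and has the following property. Suppose that the innovations have copula $C(\theta_0)$, that Assumptions 1 and 2 hold, that $r\ge|b^0|$, and that $\mathcal P$ contains all pairs with $|c|>|b|$. Then, for every choice of levels,*

$$
P\big(C(\theta)=C(\theta_0)\text{ for some }\theta\in\Theta_{\hat b}\big)\to0 .
$$

*If $K_0=2^d$, each variable loads on exactly $2^{d-1}$ factors.*

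The proof uses only that the moments depend on $d$-variate margins. Other measures of the same order therefore cannot remove the ambiguity.

Quantile dependence uses diagonal levels $(q,q)$. These form a null set, so Proposition 1 does not settle DMW's own setting, and we treat it separately. Take one block and one factor, and consider the *n-n*, *t-t*, *skewn-n* and *skewt-t* models. As in DMW, let $|b|\in\{1,2,3\}$ count only the free parameters. Let $m_j$ be the average over all pairs $I$ of $C_I(q_j,q_j)$.

**Proposition 3** *In this setting there is a Lebesgue null set in $(0,1)^r$ such that the following holds for all $(q_1,\dots,q_r)$ outside it. Let $\beta_0>0$ and $\nu_0\in(2,\infty]$. If Assumptions 1, 2 and 5 hold and $(b^0,c^0)\in\mathcal P$, then $\mathcal{MP}_2=\{(b^0,c^0)\}$, $P\big((\hat b,\hat c)=(b^0,c^0)\big)\to1$ and $\hat\theta\to_p\theta_0$.*

Under correct specification, Assumption 5 holds for all four models as soon as $r\ge7$.

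## 5 Examples

Throughout this section $\nu<\infty$.

*Market and industry factors.* Suppose that each variable loads on a market factor and on the factor of its industry, and that each industry has at least two members. For $d=3$, Assumption 4(ii) holds with any number of industries. For $d=2$, Assumption 4(i) holds with two industries.

With three industries, pairwise measures can fail. Take symmetric factors and compare the block loading matrices

$$
\beta\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}
\qquad\text{and}\qquad
\beta\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}. \tag{5}
$$

All bivariate copulas agree, and the second model is smaller. Yet only the first has a shock that hits all three industries at once.

*Selection without identification.* Let $N=3$ and $d=2$, with symmetric factors and

$$
X_1=Z_1+Z_2+\epsilon_1,\qquad X_2=Z_1+Z_3+\epsilon_2,\qquad X_3=Z_1+aZ_2+aZ_3+\epsilon_3 .
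$$

Replace $a$ by $1/a$ and multiply the new $X_3$ by $a$. This leaves every bivariate distribution unchanged. Hence DMW's Assumption 2(i) fails for $a\ne1$, whichever pairwise measures are used. Proposition 1(a) still applies, because $K_0=3$. The example also shows that the extra condition in Proposition 1(b) cannot be dropped.

## 6 Conclusions

For fat-tailed skewed $t$ factor copulas with nonnegative loadings, the high-level conditions behind DMW's consistency result can be replaced by explicit counts of factors and moments, at almost all quantile levels. Moments of order $d$ select the true model when it has fewer than $2^d$ factors, and this bound is exact.

Our results are asymptotic and pointwise in $\theta_0$. They do not say how far apart competing models are in a given sample, and they do not certify any particular grid of levels. We have not treated negative loadings, factor-specific degrees of freedom, or true models that combine normal tails with several factors or unequal loadings.

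## A Proofs

Lemmas 1 and 2 reduce the selection problem to comparing parameters with the same $d$-variate margins. Lemmas 3 to 5 show that such parameters have the same loadings on every set of $d$ variables, up to a scale for each variable. Lemmas 6 and 7 combine these sets. In Sections A.2 and A.3, a tilde marks objects that belong to a second parameter $\tilde\theta$.

### A.1 The Criterion and the Levels

**Lemma 1** *Let Assumptions 1 and 2 hold and $\mathcal{MP}_1\neq\emptyset$. Then $P((\hat b,\hat c)\in\mathcal{MP}_2)\to1$. For $(b,c)\in\mathcal{MP}_1$, the distance from $\hat\theta_{b,c}$ to $\{\theta\in\Theta_b:m^c(\theta)=m_0^c\}$ tends to zero in probability.*

**Proof** Let $\Delta(\theta)$ be the supremum distance between the empirical distribution function of the simulated draws and the distribution function of $X$. The empirical margins are within $\Delta$ of the $G_i$. The empirical copula at $u$ therefore lies between the relative frequencies of the two events $\{G_i(X_i)\le u_i\pm\Delta,\ i\in I\}$. Since copulas are Lipschitz,

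$$
\|\tilde m_S(\theta)-m(\theta)\|_\infty\le(d+1)\Delta(\theta). \tag{6}
$$

For fixed $\theta$, we have $\Delta(\theta)=O_p(S^{-1/2})$. At each point of the compact set $\Theta_b\times[-\infty,\infty]^N$, the map $(\theta,x)\mapsto\mathbf 1\{X(\theta)\le x\}$ is continuous with probability one. By the uniform law of large numbers for bounded functions with this property (Newey & McFadden 1994, Lemma 2.4), its expectation is continuous and $\sup_{\Theta_b}\Delta\to_p0$. In particular, $m(\theta)$ is continuous.

The rest is the argument of DMW. For $(b,c)\in\mathcal{MP}_1$, evaluating (3) at a solution gives $J(b,c)=O_p(1)$. For every other pair, compactness and uniform convergence show that $J(b,c)/n$ has a positive limit. Thus $MSC/\kappa_{T,S}$ tends to $-(|c|-|b|)$ on $\mathcal{MP}_1$ and to $+\infty$ elsewhere. As $\mathcal P$ is finite, the first claim follows. The second follows from the same uniform convergence. ■

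**Lemma 2** *For all $(u_1,\dots,u_r)$ outside a null set, the following holds for every pair $\theta,\tilde\theta$. Let $p$ be their total number of nonzero entries. If $m_j(\theta)=m_j(\tilde\theta)$ for more than $p$ indices $j$, then all $d$-variate margins of $C(\theta)$ and $C(\tilde\theta)$ agree. For the levels $q_j$ of Proposition 3, the same holds with the conclusion that the bivariate diagonals agree.*

**Proof** There are countably many zero patterns. Fix one for each parameter, so that the vector $\vartheta$ of nonzero entries ranges over an open subset of $\mathbb R^p$. The distribution function of $X_I$ is

$$
\int\prod_{i\in I}F_\nu\Big(x_i-\sum_k\beta_{ik}z_k(\xi_k)\Big)\prod_k(1+\lambda_k\operatorname{sgn}\xi_k)f_\nu(\xi_k)\,d\xi .
$$

Here $F_\nu'=f_\nu$, and $z_k(\xi)$ is $\xi+\lambda_k|\xi|$ after centering and scaling by constants that are smooth in $\vartheta$.

The function $F_\nu$ has a bounded holomorphic extension to a strip, so the integral is real analytic in $x$. Differentiating once in $\vartheta$ multiplies the bound on the integrand by at most a constant times $1+\|\xi\|$, locally uniformly. This remains true after any number of derivatives in $x$. Since $\nu>2$, every $x$-derivative of the integral is $C^1$ in $(\vartheta,x)$. Also $G_i'>0$. Therefore

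$$
F(\vartheta,u)=C_I(u;\theta)-C_I(u;\tilde\theta)
$$

is real analytic in $u\in(0,1)^d$, and all its $u$-derivatives are $C^1$ in $(\vartheta,u)$.

Suppose that $F(\vartheta,\cdot)$ is not identically zero but vanishes at $p+1$ levels, say $u_1,\dots,u_{p+1}$. By analyticity there are multi-indices $\mathbf k_j$ such that

$$
\partial_u^{\mathbf k_j}F(\vartheta,u_j)=0,\qquad\nabla_u\partial_u^{\mathbf k_j}F(\vartheta,u_j)\ne0,\qquad j=1,\dots,p+1 .
$$

For given multi-indices, these conditions define a $C^1$ manifold of points $(\vartheta,u_1,\dots,u_{p+1})$. Its dimension is $p+(p+1)d-(p+1)=(p+1)d-1$, so its projection on the levels is a null set.

Take the countable union over patterns, sets $I$, choices of $p+1$ levels and multi-indices. For the last claim, use the function $q\mapsto F(\vartheta,(q,q))$. ■

### A.2 Recovering the Latent Distribution

**Lemma 3** *Let $\nu<\infty$, and let $g$ be the density of a finite sum of independent skewed $t(\nu,\cdot)$ variables, each shifted and multiplied by a positive constant.*

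*(a) As $x\to\infty$, $g(\pm x)=\nu A^\pm x^{-\nu-1}(1+O(1/x))$, where $A^\pm>0$ is additive over the summands.*

*(b) For large $x$, $g(\pm x)$ is a finite sum of terms $x^{-\gamma}(\log x)^ma(1/x)$, with $\gamma>1$, $m\in\mathbb N_0$ and $a$ analytic at zero.*

**Proof** Both claims are clear for one summand. Suppose that they hold for $g_1$ and $g_2$. Split $\int g_1(y)g_2(x-y)\,dy$ into the ranges

$$
|y|\le x/2,\qquad |x-y|\le x/2,\qquad y<-x/2,\qquad y>3x/2 .
$$

By symmetry it suffices to treat the first and third ranges, as $x\to+\infty$.

(a) On the first range, $g_2(x-y)=\nu A_2^+x^{-\nu-1}\big(1+O((1+|y|)/x)\big)$, and $g_1$ has a finite mean. The third range contributes $O(x^{-2\nu-1})$.

(b) On the third range, substitute $y=-xv$ and expand the logarithms. The resulting integrals over $v>1/2$ converge uniformly and are analytic in $1/x$.

On the first range, $g_2(x-y)$ is a finite sum of functions

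$$
x^{-\gamma'}(\log x)^{m'}\sum_{l\ge0}a_l(1/x)\,(y/x)^l .
$$

The $a_l$ are holomorphic on a common disc and are $O((3/2)^l)$ there. Choose $M$ so that, for $y\ge M$, each term of $g_1(\pm y)$ has the form $y^{-\gamma}(\log y)^m\sum_k\alpha_ky^{-k}$ with $\alpha_k=O((M/2)^k)$. Integrating the series over $|y|\le M$ gives a function analytic in $1/x$.

On $M\le|y|\le x/2$, integrate termwise using

$$
\int y^{\eta-1}(\log y)^m\,dy=y^\eta p_\eta(\log y),\qquad\eta=l-k-\gamma+1 .
$$

The polynomials $p_\eta$ have degree at most $m+1$. Their coefficients are uniformly bounded, because the nonzero values of $\eta$ stay away from zero. The endpoint $x/2$ contributes $x^{1-\gamma}$ times a polynomial in $\log x$, whose coefficients are series dominated by a multiple of $\sum_{l,k}(3/4)^l|M/x|^k$. The endpoint $M$ contributes a series dominated by a multiple of $\sum_{l,k}|3M/(2x)|^l2^{-k}$. All these series are analytic in $1/x$ near zero. ■

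**Lemma 4** *Let $\nu<\infty$.*

*(a) The characteristic function $\varphi$ of a skewed $t(\nu,\lambda)$ variable has no real zeros and is smooth away from zero. Each ratio $\varphi^{(k)}/\varphi$ is bounded outside any neighborhood of zero.*

*(b) Let $v_1,\dots,v_L$ be nonzero vectors with nonnegative entries, and let the $Z_l$ be independent skewed $t(\nu,\lambda_l)$ variables. Among sums of this form, the law of $\sum_lv_lZ_l$ determines the list of pairs $(v_l,\lambda_l)$ up to order.*

**Proof** Put $f(x)=(1+x^2)^{-(\nu+1)/2}$. Its Fourier transform $\hat f$ is positive. For $s>0$ it is a multiple of $s^{\nu/2}\mathcal K_{\nu/2}(s)$, where $\mathcal K$ is the modified Bessel function of the second kind.

Let $v>0$. After subtracting its mode, $vZ$ has a density proportional to $f(x/\sigma)$ for $x>0$ and to $f(x/\tau)$ for $x<0$. The pair $(\sigma,\tau)$ is in one-to-one correspondence with $(v,\lambda)$, and $\sigma=\tau$ exactly when $\lambda=0$. Up to a constant and a factor $e^{\mathrm ias}$, the characteristic function of $vZ$ is

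$$
\Phi_{\sigma,\tau}(s)=\sigma\hat f(\sigma s)+\int_0^\infty e^{-\mathrm isx}\big[f(x/\tau)-f(x/\sigma)\big]\,dx .
$$

For real $s$, its real part is $[\sigma\hat f(\sigma s)+\tau\hat f(\tau s)]/2>0$.

The bracket is holomorphic and bounded for $|\arg x|\le\pi/4$. Near zero it equals $\frac{\nu+1}2(\sigma^{-2}-\tau^{-2})x^2+O(x^4)$. Rotating the contour continues the integral to $-5\pi/4<\arg s<\pi/4$. Watson's lemma and the asymptotic formula $\mathcal K_{\nu/2}(s)\sim(\pi/2s)^{1/2}e^{-s}$ (Olver 1974) now give

$$
\Phi_{\sigma,\tau}(s)=\alpha_1\sigma^{(\nu+1)/2}s^{(\nu-1)/2}e^{-\sigma s}(1+o(1))+\alpha_2(\sigma^{-2}-\tau^{-2})s^{-3}(1+o(1)). \tag{7}
$$

This holds uniformly as $|s|\to\infty$ in the sector $\Sigma=\{-3\pi/4\le\arg s\le\pi/8\}$. The constants $\alpha_1,\alpha_2\neq0$ depend only on $\nu$.

(a) By (7), $\log\Phi_{\sigma,\tau}$ is holomorphic and $O(|s|)$ for large $s$ with $|\arg s|\le\pi/8$. Cauchy's estimates bound all its derivatives of positive order as $s\to+\infty$. Negative $s$ follow by conjugation.

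(b) Project on a vector with positive entries that separates the finitely many distinct vectors in two competing lists. This reduces the claim to scalars $v_l>0$.

If $\sigma=\tau$, then (7) shows that $\Phi_{\sigma,\tau}$ has no large zeros in $\Sigma$. Suppose that $\sigma\ne\tau$, and put $\mu=(\nu+5)/2$ and $s_k=(\mu\log k-2\pi\mathrm ik)/\sigma$. As $k\to\infty$, the functions $(s_k+z)^3\Phi_{\sigma,\tau}(s_k+z)$ converge locally uniformly to $\alpha_3e^{-\sigma z}+\alpha_4$, with $\alpha_3\alpha_4\ne0$. By Hurwitz's theorem, $\Phi_{\sigma,\tau}$ has an unbounded set of zeros in $\Sigma$.

Along any sequence of zeros tending to infinity in $\Sigma$, (7) gives

$$
s^\mu e^{-\sigma s}\to-\frac{\alpha_2(\sigma^{-2}-\tau^{-2})}{\alpha_1\sigma^{(\nu+1)/2}}\ne0 .
$$

Hence $\sigma\operatorname{Re}s\sim\mu\log|s|$. The sequence thus determines $\sigma$, and the limit then determines $\tau$. Functions with different $(\sigma,\tau)$ therefore have no large zeros in common.

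Now let two lists give the same law, and cancel their common pairs, as part (a) permits. The remaining identity between characteristic functions extends from $s>0$ to $\Sigma$. A skewed term on one side would have large zeros that the other side lacks. So only symmetric terms remain, and

$$
\sum_l\log\varphi_0(v_ls)=\sum_l\log\varphi_0(\tilde v_ls),
$$

where $\varphi_0$ is the characteristic function of $f_\nu$. The function $-\log\varphi_0$ is positive for $s>0$, is $O(s^2)$ at zero, and is $O(s)$ at infinity. Integrating against $s^{-1-z}$ gives $\sum_lv_l^z=\sum_l\tilde v_l^z$ for all $z\in(1,2)$. Distinct exponentials are linearly independent, so the lists agree. ■

The next lemma is the central step.

**Lemma 5** *Let $\theta$ have $\nu<\infty$, and let variables 1 and 2 share a factor. If $\tilde\theta$ gives this pair the same copula, then $\tilde\nu=\nu$ and $\tilde G_i^{-1}=D_iG_i^{-1}$ for some constants $D_1,D_2>0$.*

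**Proof** Put $U_i=G_i(X_i)$ and realize the second model as $\tilde X_i=\tilde G_i^{-1}(U_i)$. Let $A_i^\pm$ be the tail constants of $X_i$ from Lemma 3.

*Step 1: the second model has fat tails.* Making a shared factor large shows that $P(U_1>1-q,U_2>1-q)$ is at least a positive multiple of $q$ for small $q$. The variables are thus dependent, and they share a factor under $\tilde\theta$ as well.

Suppose that $\tilde\nu=\infty$. Let $x_i=\tilde G_i^{-1}(1-q)$, and let $p_i$ be the conditional probability of $\tilde X_i>x_i$ given the factors. The joint probability above is $E[p_1p_2]\le\max_iE[p_i^2]$. For $\delta\in(0,1)$,

$$
E[p_i^2]\le\delta q+P(p_i>\delta)\le\delta q+M_\delta\,P(\tilde X_i>x_i+1).
$$

The last step holds because, on $\{p_i>\delta\}$, the conditional probability of $\tilde X_i>x_i+1$ is bounded below by a positive constant. The law of $\tilde X_i$ is log-concave and sub-Gaussian, so $-\log(1-\tilde G_i)$ is convex and superlinear. Hence $P(\tilde X_i>x_i+1)=o(q)$. As $\delta$ is arbitrary, the joint probability is $o(q)$, a contradiction.

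*Step 2: the copula determines $\nu$ and a regression function.* Write $X_1=V+R$, where $R$ collects the factors shared with variable 2. Then $V$ is independent of $(R,X_2)$. Let $A_V>0$ be its upper tail constant and $\bar F_V$ its survival function. Let $w$ be bounded and measurable with compact support in $(0,1)$, and put $x=G_1^{-1}(1-q)$.

If $|R|>x/2$ and $w(U_2)\ne0$, then a shared factor is of order at least $x$ while $X_2$ is bounded. A second summand of $X_2$ must then be of order at least $x$ too. This event has probability $O(x^{-2\nu})$.

On $|R|\le x/2$, the variable $x^{\nu+1}[\bar F_V(x-R)-\bar F_V(x)]$ converges to $\nu A_VR$ and is dominated by a multiple of $|R|$. Therefore

$$
E[w(U_2);U_1>1-q]=\bar F_V(x)\int_0^1w+\nu A_Vx^{-\nu-1}\big(E[w(U_2)R]+o(1)\big). \tag{8}
$$

The left side depends only on the copula. Taking $\int w=1$ shows that the copula determines $A_V/A_1^+$. For $\int w=0$, the right side is

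$$
\nu\,(A_V/A_1^+)\,(A_1^+)^{-1/\nu}q^{1+1/\nu}\big(E[w(U_2)X_1]+o(1)\big).
$$

Since $\operatorname{Cov}(X_1,X_2)>0$, the expectation is nonzero for some such $w$. The same is true in the second model. Thus the copula determines $\nu$ and the nonzero, centered function $(A_1^+)^{-1/\nu}E(X_1\mid U_2)$.

The argument also applies to the lower tail and with the two variables interchanged. Consequently $D_i=(\tilde A_i^\pm/A_i^\pm)^{1/\nu}$ does not depend on the sign. The functions

$$
e_i(x)=D_i^{-1}\tilde G_i^{-1}(G_i(x))-x
$$

satisfy

$$
E[e_1(X_1)\mid X_2]=0,\qquad E[e_2(X_2)\mid X_1]=0. \tag{9}
$$

By Lemma 3(a), $G_i^{-1}(1-q)=(A_i^+/q)^{1/\nu}+O(1)$, and likewise in the lower tail and for $\tilde G_i$. So $e_1$ and $e_2$ are bounded. We must show that they vanish. Call $\beta_{2k}/\beta_{1k}$ the *slope* of a shared factor.

*Step 3: one slope.* If all shared factors have slope $\rho$, then $X_1=W+V_1$ and $X_2=\rho W+V_2$ with independent $W,V_1,V_2$. Put $\bar e(y)=E[e_1(y+V_1)]$. By (9), for all $s$,

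$$
E\big[\bar e(W)e^{\mathrm is\rho W}\big]\,E\big[e^{\mathrm isV_2}\big]=0 .
$$

The second factor has no zeros by Lemma 4(a), and $W$ has a positive density. Hence the continuous function $\bar e$ vanishes.

The characteristic function of $V_1$ has no zeros either. By Wiener's Tauberian theorem, the translates of its density span a dense subspace of $L^1$. The bounded function $e_1$ is orthogonal to all of them, so $e_1=0$. Symmetrically, $e_2=0$.

*Step 4: the behavior of $e_i$ at infinity.* Assume from now on that at least two slopes occur. For a constant $a$, consider the difference between the densities of $\tilde X_i/D_i-a$ and $X_i$. In Lemma 3(b), collect the terms with the same $m$ and the same $\gamma$ modulo one. The difference is then either zero for large $x$ or asymptotic to a nonzero multiple of some $x^{-\gamma}(\log x)^m$.

In the first case it vanishes everywhere, because both densities are real analytic, and so $e_i\equiv a$. In the second case, we use that $e_i$ is bounded to obtain

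$$
P(\tilde X_i/D_i-a>x)-P(X_i>x)\sim(e_i(x)-a)\,\nu A_i^+x^{-\nu-1}.
$$

So $e_i(x)-a$ is asymptotic to a nonzero multiple of some $x^{-\alpha}(\log x)^m$, with $m\in\mathbb N_0$.

Taking $a=0$ shows that the bounded function $e_i$ has a limit $a_i$ at $+\infty$. Now take $a=a_i$, and write $\mathring e_i=e_i-a_i$. If $e_1$ and $e_2$ are both constant, they vanish by (9). Otherwise there are $\alpha>0$, $m\in\mathbb N_0$ and $(\zeta_1,\zeta_2)\ne(0,0)$ such that

$$
\mathring e_i(x)=(\zeta_i+o(1))\,\ell(x),\qquad \ell(x)=x^{-\alpha}(\log x)^m,\qquad x\to+\infty. \tag{10}
$$

We show that (10) is impossible.

*Step 5: expansion along a factor.* Fix a slope $\rho$ and put $Q=X_2-\rho X_1$. Write $X_1=W+R$, where $W$ now collects the factors of slope $\rho$. Let $A_W>0$ be its upper tail constant. The pair $(R,Q)$ is independent of $W$. Put $\psi(t,s)=E[e^{\mathrm itR+\mathrm isQ}]$.

Every summand of $(R,Q)$ has a nonzero coefficient in $Q$. By Lemma 4(a), $\psi$ is therefore smooth near $(0,s)$ for $s\ge1$, and $\psi(0,s)\ne0$. Moreover, for each multi-index $\mathbf k$,

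$$
\sup_{s\ge1}\big|\partial^{\mathbf k}\psi(0,s)/\psi(0,s)\big|<\infty. \tag{11}
$$

Let $\omega(y,z)$ be smooth with compact support in $\{y>0,\ z+\rho y>0\}$, and define

$$
\Psi_\omega(x,s)=E\big[e^{\mathrm isQ}\,\omega(X_1/x,\,Q/x)\big].
$$

Write $\omega(y,z)=\int\hat\omega(t,t')e^{\mathrm ity+\mathrm it'z}\,dt\,dt'$, where $\hat\omega$ decays rapidly. Then

$$
\Psi_\omega(x,s)=\int\hat\omega(t,t')\,E\big[e^{\mathrm itW/x}\big]\,\psi(t/x,\,s+t'/x)\,dt\,dt' .
$$

Expand $\psi$ around $(0,s)$ up to order $M-1$. Since $\psi$ is bounded, the remainder is $O(((|t|+|t'|)/x)^M)$ for all $t,t'$. For fixed $s\ge1$ and any $M$, this gives

$$
\Psi_\omega(x,s)=\sum_{|\mathbf k|<M}\frac{\partial^{\mathbf k}\psi(0,s)}{\mathbf k!\,(\mathrm ix)^{|\mathbf k|}}\,E\big[\partial^{\mathbf k}\omega(W/x,0)\big]+O(x^{-M}). \tag{12}
$$

Each expectation in (12) is $O(x^{-\nu})$. Taking $M>\nu$ and using Lemma 3(a),

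$$
x^\nu\Psi_\omega(x,s)\to\psi(0,s)\,A_W\int_0^\infty\omega(y,0)\,\nu y^{-\nu-1}\,dy. \tag{13}
$$

The vector with coordinates $\tilde X_i/D_i-a_i=X_i+\mathring e_i(X_i)$ is also a linear combination of independent skewed $t$ variables, plus a constant. Define $\tilde W$, $\tilde\psi$ and $\tilde\Psi_\omega$ from it in the same way, absorbing the constant into $\tilde\psi$. If it has no summand of slope $\rho$, set $\tilde W=0$ and $A_{\tilde W}=0$. Then (11) to (13) hold for these objects too.

*Step 6: comparison of the two expansions.* Choose $\omega\ge0$ with $\omega(1,0)>0$. For large $x$, the integrands of $\Psi_\omega$ and $\tilde\Psi_\omega$ vanish unless $(X_1,X_2)/x$ lies in a fixed compact subset of $(0,\infty)^2$. This event has probability $O(x^{-\nu})$. On it, (10) gives uniformly

$$
\mathring e_i(X_i)=\ell(x)\big[\zeta_i(X_i/x)^{-\alpha}+o(1)\big].
$$

Passing from $\Psi_\omega$ to $\tilde\Psi_\omega$ changes the arguments of $\omega$ by $O(\ell(x)/x)$. It changes $Q$ in the exponent by $\mathring e_2(X_2)-\rho\,\mathring e_1(X_1)$. Hence

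$$
\tilde\Psi_\omega-\Psi_\omega=\mathrm is\,\ell(x)\,\Psi_{\omega_1}+o\big(\ell(x)x^{-\nu}\big),
$$

where $\omega_1(y,z)=\omega(y,z)\,[\zeta_2(z+\rho y)^{-\alpha}-\rho\zeta_1y^{-\alpha}]$. Applying (13) to $\omega_1$ yields, for each $s\ge1$,

$$
\frac{\tilde\Psi_\omega(x,s)-\Psi_\omega(x,s)}{\ell(x)\,x^{-\nu}}\to\mathrm i\,\varkappa\,(\zeta_2\rho^{-\alpha}-\rho\zeta_1)\,s\,\psi(0,s), \tag{14}
$$

with a constant $\varkappa>0$.

In particular, $\tilde\Psi_\omega-\Psi_\omega=o(x^{-\nu})$. By (13), $A_{\tilde W}\tilde\psi(0,s)=A_W\psi(0,s)$, so $\tilde\psi(0,\cdot)$ is a constant multiple of $\psi(0,\cdot)$.

Take $M>\nu+\alpha$. Let $\mathcal L$ be the linear span of the functions $\partial^{\mathbf k}\psi(0,\cdot)$ and $\partial^{\mathbf k}\tilde\psi(0,\cdot)$ on $[1,\infty)$, for $|\mathbf k|<M$. By (12), the right side of (14) is a pointwise limit of elements of $\mathcal L$. Since $\mathcal L$ has finite dimension, it belongs to $\mathcal L$. By (11), every element of $\mathcal L$ is bounded by a multiple of $|\psi(0,s)|$, and $s\psi(0,s)$ is not. Thus $\zeta_2=\rho^{1+\alpha}\zeta_1$.

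This equation holds for two different slopes, which forces $\zeta_1=\zeta_2=0$ and contradicts (10). ■

### A.3 Counting the Factors

**Lemma 6** *Let $0\le d\le N$. A nonzero, finitely supported signed measure on $\mathbb R^N$ whose $d$-dimensional marginals all vanish has at least $2^d$ positive atoms. For $d=0$, the condition means that the total mass is zero.*

**Proof** The case $d=0$ is clear. For $d\ge1$, the total mass is zero, so there are at least two atoms. They have different values $a$ and $a'$ in some coordinate $i$. The restrictions to $\{x_i=a\}$ and $\{x_i=a'\}$ are nonzero, and their $(d-1)$-dimensional marginals in the other coordinates vanish. By induction, each has at least $2^{d-1}$ positive atoms. ■

**Lemma 7** *Let $\theta_0$ satisfy Assumptions 3 and 4, and let $C(\tilde\theta)$ have the same $d$-variate margins as $C(\theta_0)$. Then $|\tilde\theta|\ge|\theta_0|$, and equality implies $b(\tilde\theta)=b^0$. If equality holds and no variable loads on more than $2^d-2$ factors under $\theta_0$, then $\tilde\theta=\theta_0$.*

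**Proof** Delete the zero factors of $\tilde\theta$. Under $\theta_0$, every variable shares a factor with another one. By Lemma 5, $\tilde\nu=\nu_0$, and there is a positive diagonal matrix $D=\operatorname{diag}(D_i)$ such that $\tilde X_I$ and $(DX)_I$ have the same law whenever $|I|=d$.

Let $\iota_i$ be the $i$-th unit vector, and let $\delta_v$ be the point mass at $v$. For each value $\lambda$, define

$$
\mu_\lambda=\sum_{k:\lambda_k=\lambda}\delta_{D\beta_k}-\sum_{k:\tilde\lambda_k=\lambda}\delta_{\tilde\beta_k}+\mathbf 1\{\lambda=0\}\sum_{i=1}^N\big(\delta_{D_i\iota_i}-\delta_{\iota_i}\big).
$$

By Lemma 4(b), every $d$-dimensional marginal of $\mu_\lambda$ vanishes away from the origin.

Let $\sigma_\lambda$ be the image of $\mu_\lambda$ under the map $x\mapsto(\mathbf 1\{x_i\neq0\})_{i\le N}$. The idiosyncratic terms cancel in $\sigma_\lambda$. It has no atom at the origin, and its $d$-dimensional marginals also vanish away from the origin. In particular, each variable loads on the same number of factors under both parameters. Let $K_\lambda$ and $\tilde K_\lambda$ count the factors with skewness $\lambda$. It follows that

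$$
|\tilde\theta|-|\theta_0|=\sum_\lambda\big(1+\mathbf 1\{\lambda\ne0\}\big)(\tilde K_\lambda-K_\lambda). \tag{15}
$$

Under Assumption 4(i), suppose that $\tilde K_\lambda\le K_\lambda$. The measure $\sigma_\lambda-(K_\lambda-\tilde K_\lambda)\delta_0$ has total mass zero, so its $d$-dimensional marginals vanish everywhere. It has fewer than $2^d$ positive atoms, and is therefore zero by Lemma 6. Thus $\tilde K_\lambda=K_\lambda$ and $\sigma_\lambda=0$.

Under Assumption 4(ii), restrict $\sigma_\lambda$ to $\{x_i=1\}$. The restriction has vanishing $(d-1)$-dimensional marginals and fewer than $2^{d-1}$ positive atoms, so it is zero. As $i$ is arbitrary, $\sigma_\lambda=0$.

In both cases every term of (15) is nonnegative. If the sum is zero, all $\sigma_\lambda$ vanish, which gives $b(\tilde\theta)=b^0$.

For the last claim, note that $b(\tilde\theta)=b^0$ excludes factors that load on a single variable under either parameter. Suppose that $D_i\ne1$. Then $\mu_0$ has atoms at $D_i\iota_i$ and at $\iota_i$, so its restrictions to $\{x_i=D_i\}$ and $\{x_i=1\}$ are both nonzero. Their $(d-1)$-dimensional marginals vanish. By Lemma 6, they have at least $2^d$ positive atoms together. Only one of these is idiosyncratic, so variable $i$ loads on at least $2^d-1$ factors. This is excluded, and hence $D$ is the identity.

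The idiosyncratic terms now cancel in $\mu_\lambda$ itself, and its total mass is zero. Apply Lemma 6 to $\mu_\lambda$ under Assumption 4(i), and to its restrictions to $\{x_i=a\}$, $a\ne0$, under Assumption 4(ii). In either case $\mu_\lambda=0$ for all $\lambda$, so $\tilde\theta=\theta_0$. ■

### A.4 Proof of Proposition 1

**Proof** Let $\mathcal N$ be the null set of Lemma 2. Clearly $(b^0,c^0)\in\mathcal{MP}_1$. Take any $(b,c)\in\mathcal{MP}_2$ and any $\theta\in\Theta_b$ with $m^c(\theta)=m_0^c$. Then

$$
|c|-|b|\ge|c^0|-|b^0|=r-r_1-|b^0|. \tag{16}
$$

The parameters $\theta$ and $\theta_0$ give the same value to every moment selected by both $c$ and $c^0$. By (16) and Assumption 5, the number of these moments is at least

$$
|c|-r_1\ge r-2r_1-|b^0|+|b|>|b^0|+|b| .
$$

By Lemma 2, $C(\theta)$ and $C(\theta_0)$ have the same $d$-variate margins. Every moment selected by $c$ is therefore valid, that is, $c\le c^0$. Lemma 7 gives $|b|\ge|\theta|\ge|b^0|$.

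Together with (16), these facts force $c=c^0$ and $|b|=|\theta|=|b^0|$. Hence $b=b(\theta)=b^0$, again by Lemma 7. So $\mathcal{MP}_2=\{(b^0,c^0)\}$, and Lemma 1 completes the proof of (a).

Under the condition in (b), Lemma 7 also gives $\theta=\theta_0$. Since $\theta$ was an arbitrary solution, the second claim of Lemma 1 yields $\hat\theta\to_p\theta_0$. ■

### A.5 Proof of Proposition 2

**Proof** Fix admissible values $\nu<\infty$ and $\beta>0$, and take all factors symmetric. First let $K_0=2^d$. The block loading vectors of $\theta_0$ are $\beta v$, where $v\in\{0,1\}^{d+1}$ has an odd number of ones. Those of $\theta_1$ are $\beta v$, where $v\neq0$ has an even number of ones. For $d=2$, these are the two models in (5). The parameter $\theta_0$ satisfies Assumption 3.

Deleting any coordinate maps the odd vectors bijectively onto $\{0,1\}^d$, and the same is true of the even vectors. Any $d$ variables meet at most $d$ blocks, so they have the same law under $\theta_0$ and $\theta_1$. Each block loads on $2^{d-1}$ factors in both models, and $\theta_1$ has one factor fewer. Thus $|\theta_1|=|\theta_0|-1$. For $K_0>2^d$, add the same $K_0-2^d$ factors, loading on all variables, to both parameters.

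The pair consisting of $b(\theta_1)$ and all $r$ moments belongs to $\mathcal{MP}_1$. By Lemma 1, $|\hat c|-|\hat b|\ge r-|b^0|+1$ with probability tending to one, and then $|\hat b|<|b^0|$.

On the other hand, suppose that $C(\theta)=C(\theta_0)$. Lemmas 5 and 4(b), applied to all $N$ variables, show that the measures $\mu_\lambda$ in the proof of Lemma 7 vanish. Hence $b(\theta)=b^0$, and $\theta$ lies in no model of size less than $|b^0|$. ■

### A.6 Proof of Proposition 3

**Proof** We first show that the diagonal of the bivariate copula determines $\theta$ when $\beta>0$. Let $W$ be $\beta Z$ minus its mode, and put $L=\min(\epsilon_1,\epsilon_2)$. If $q=P(W+\epsilon_1>x)$, then

$$
P(U_1>1-q,\,U_2>1-q)=P(W+L>x).
$$

The left side is a known function of the diagonal. The lower tail is obtained by replacing $W$ with $-W$.

Let $\nu<\infty$. Up to errors $O(x^{-\nu-2})$, we have $P(\epsilon_1>x)=w_0x^{-\nu}$ and $P(\pm W>x)=w^\pm x^{-\nu}$. Here $w_0$ depends only on $\nu$, and

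$$
w^\pm=w_0(\beta/\varsigma)^\nu(1\pm\lambda)^{\nu+1}.
$$

Consider independent integrable variables $V_1,V_2$ with densities $(\nu a_k+o(1))x^{-\nu-1}$ as $x\to+\infty$, where $a_k\ge0$. Split the event $\{V_1+V_2>x\}$ according to whether $V_2\le x/2$, $V_1\le x/2$, or neither. Dominated convergence, as in (8), gives

$$
P(V_1+V_2>x)=P(V_1>x)+P(V_2>x)+\nu x^{-\nu-1}\big(a_1E[V_2]+a_2E[V_1]+o(1)\big).
$$

Apply this to $(\pm W,\epsilon_1)$ and to $(\pm W,L)$, noting that $P(L>x)=O(x^{-2\nu})$. The upper and lower quantile dependence measures are

$$
\frac{w^\pm}{w^\pm+w_0}\left[1-\frac{\nu}{x}\left(-E[L]\pm\frac{w_0\,E[W]}{w^\pm+w_0}\right)+o(1/x)\right],\qquad x\asymp q^{-1/\nu}.
$$

Since $E[L]<0$, at least one of the two inner brackets is positive. The slower of the two measures therefore approaches its limit at the exact rate $q^{1/\nu}$, which determines $\nu$. The two limits then determine $w^\pm$, and hence $\lambda$ and $\beta$.

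Let $\nu=\infty$, and put $\sigma_\pm=\beta(1\pm\lambda)/\varsigma$. The variables $\pm W$, $\epsilon_1$ and $L$ satisfy $-\log P(\,\cdot>x)\sim x^2/(2v)$, with $v=\sigma_\pm^2$, $1$ and $1/2$ respectively. These constants add over independent summands. As $q\to0$, the logarithm of the joint tail probability divided by $\log q$ thus converges to

$$
\frac{\sigma_\pm^2+1}{\sigma_\pm^2+1/2}\in(1,2).
$$

This determines $\sigma_\pm$, and hence $\lambda$ and $\beta$. The same limit equals 1 if $\nu<\infty$ and $\beta>0$, and equals 2 if $\beta=0$. So the diagonal also distinguishes the three cases.

Now take $(b,c)\in\mathcal{MP}_2$ and a solution $\theta\in\Theta_b$. The count in Section A.4 and the diagonal version of Lemma 2 show that $\theta$ and $\theta_0$ have the same diagonal. Therefore $\theta=\theta_0$. It follows that $c\le c^0$ and that every free parameter of $b^0$ is free in $b$. Inequality (16) then gives $(b,c)=(b^0,c^0)$, and Lemma 1 completes the proof. ■
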